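# THE CENTRAL LIMIT THEOREM FOR k-MEANS CLUSTERING BY LOCAL AVERAGING

Claude

*Autonomous unpublished manuscript*

Pollard proved that the optimal $k$-means centres of an independent sample in $\mathbb R^d$ are asymptotically normal. He assumed a finite second moment, a continuous density with a radial tail bound, and a unique population optimum with positive definite Hessian. We give an elementary, self-contained proof under the same assumptions, correcting one sign in the printed Hessian. The criterion is averaged over a small ball of centres, after which the variance formula for a sample mean does the work of empirical process theory.

*Key words and phrases.* $k$-means clustering, central limit theorem, semiconcavity, local averaging.

## 1. Introduction.

This note gives a short proof of the central limit theorem of Pollard (1982) for $k$-means clustering, whose one-dimensional case goes back to Hartigan (1978).

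Let $x_1,x_2,\dots$ be independent, with common distribution $P$ on $\mathbb R^d$. For a vector of centres $\mathbf a=[a_1,\dots,a_k]\in\mathbb R^{kd}$ put

$$\phi(x,\mathbf a)=\min_j\|x-a_j\|^2,\qquad W_n(\mathbf a)=n^{-1}\sum_{i=1}^n\phi(x_i,\mathbf a),\qquad W(\mathbf a)=\int\phi(x,\mathbf a)\,P(dx).$$

Let $\mathbf b_n$ minimize $W_n$ and let $\boldsymbol\mu$ minimize $W$. The theorem, stated with its regularity conditions in Section 3, gives a normal limit for $n^{1/2}(\mathbf b_n-\boldsymbol\mu)$. As usual, we write

$$W_n(\boldsymbol\mu+\mathbf h)=W_n(\boldsymbol\mu)-n^{-1/2}\mathbf Z_n'\mathbf h+\tfrac12\mathbf h'\Gamma\mathbf h+E_n(\mathbf h),\tag{1}$$

where $\mathbf Z_n$ is a normalized sum of independent vectors and $\Gamma$ is the Hessian of $W$ at $\boldsymbol\mu$. At a fixed $\mathbf h$, a variance calculation bounds the error $E_n(\mathbf h)$. The trouble is that $\mathbf b_n-\boldsymbol\mu$ depends on the data.

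The earlier proofs known to us, in general dimension, respond by bounding $E_n$ uniformly. Pollard used Vapnik–Červonenkis classes, an entropy bound and a functional central limit theorem. The shortest standard route applies Theorem 5.23 of van der Vaart (1998) on Lipschitz criteria. That theorem rests on a bracketing maximal inequality, proved by chaining, and on a separate peeling argument for the rate of convergence. Either route also needs consistency and the second order expansion of $W$.

We need no uniform bound on the random part of $E_n$. Being a minimum of quadratics, $W_n$ cannot have a narrow downward spike: its average over a ball of radius $\delta$ exceeds its value at the centre by at most $\delta^2$. So $\mathbf b_n$ nearly minimizes the averaged criterion, and it is enough to bound *integrals* of $|E_n|$. Fubini's theorem reduces that task to the variance at a fixed $\mathbf h$ (Lemma C). A single comparison then yields both the rate and the limit law. We also prove consistency, and we obtain the expansion of $W$ by rescaling one coordinate, where Pollard appealed to Stokes's theorem for moving regions. Beyond basic integration theory, the proof uses only the strong law of large numbers and the ordinary central limit theorem.

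Several ingredients are borrowed. The decomposition (1), Lemma A, and the comparison of $\mathbf b_n$ with the minimizer of the quadratic come from Pollard (1982). Consistency is due to Pollard (1981), and our proof of it is the compactness argument of Wald (1949). For convex criteria it is well known that pointwise estimates suffice (Hjort and Pollard, 1993), but $W_n$ is not convex. Integration over the parameter in place of a supremum is familiar from the theory of Bayes estimators (Ibragimov and Has'minskii, 1981) and from PAC-Bayesian inequalities, which Appert and Catoni (2021) used to bound the $k$-means risk. The property that excludes spikes is semiconcavity, which also appears in the work of Nakabayashi (2026) on sample Fréchet means.

One correction to the statement is necessary. Pollard's $\Gamma$ is the Hessian of $W$, but his formula (6) prints the off-diagonal blocks with the wrong sign. Our formula agrees with that of Liu and Pagès (2020, Proposition 3.1 of the arXiv version). The example in Section 3 shows that the printed sign gives the wrong limit law.

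We write $Pg$ for $\int g\,dP$ and use the same letter for a set and its indicator. The empirical measure is $P_n$, and $X_n=n^{1/2}(P_n-P)$. The arrow $\rightsquigarrow$ means convergence in distribution, $z_+=\max(z,0)$, and $m=kd$.

## 2. The averaged quadratic approximation.

Throughout this section $P\|x\|^2<\infty$, every hyperplane is $P$-null, and $\boldsymbol\mu$ is a minimizer of $W$ with distinct components. The first two lemmas are deterministic. The third gives the sense in which $E_n$ is small.

Put $\mathbf a=\boldsymbol\mu+\mathbf h$. Let $M_1,\dots,M_k$ be the partition of $\mathbb R^d$ according to the nearest $\mu_i$, and $A_1,\dots,A_k$ the partition according to the nearest $a_j$. Ties go to the smallest index. For $i\ne j$ let $r_{ij}=\|\mu_i-\mu_j\|$, and let $H_{ij}$ be the hyperplane of points equidistant from $\mu_i$ and $\mu_j$. Define

$$\boldsymbol\Delta(x)=\big[-2M_i(x)(x-\mu_i)\big]_{i=1}^k,\qquad D_{ij}(x)=\|x-a_i\|^2-\|x-a_j\|^2.$$

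Move the centres from $\boldsymbol\mu$ to $\mathbf a$ with the partition held fixed, and then reassign each point to its nearest centre. This gives the identity

$$\begin{aligned}\phi(x,\boldsymbol\mu+\mathbf h)&=\phi(x,\boldsymbol\mu)+\mathbf h'\boldsymbol\Delta(x)+\|\mathbf h\|R(x,\mathbf h),\\ \|\mathbf h\|R(\cdot,\mathbf h)&=\sum_iM_i\|h_i\|^2-\sum_{i\ne j}M_iA_jD_{ij},\end{aligned}\tag{2}$$

where we set $R(\cdot,\mathbf 0)=0$. With $L_{ij}(x,\mathbf h)=h_j'(x-\mu_j)-h_i'(x-\mu_i)$, expansion of the squares gives

$$D_{ij}(x)=-2r_{ij}\operatorname{dist}(x,H_{ij})+2L_{ij}(x,\mathbf h)+\|h_i\|^2-\|h_j\|^2\qquad\text{for }x\in M_i.\tag{3}$$

Also $D_{ij}\ge0$ on $A_j$. Hence there is a constant $C$ such that, for $\|\mathbf h\|\le1$ and $x\in M_iA_j$,

$$0\le D_{ij}(x)\le C\|\mathbf h\|(1+\|x\|),\qquad \operatorname{dist}(x,H_{ij})\le C\|\mathbf h\|(1+\|x\|).\tag{4}$$

**LEMMA A.** *The function $\omega(\mathbf h)=[PR(\cdot,\mathbf h)^2]^{1/2}$ is bounded on $\|\mathbf h\|\le1$ and tends to zero as $\mathbf h\to\mathbf 0$.*

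PROOF. By (2) and (4), $|R(x,\mathbf h)|\le1+C(1+\|x\|)$, which is square integrable. Almost every $x$ lies on none of the $H_{ij}$. By (4), such an $x$ belongs to no $M_iA_j$ with $i\neq j$ once $\mathbf h$ is small, and then $|R(x,\mathbf h)|\le\|\mathbf h\|$. Apply dominated convergence. □

Let $F_{ij}$ be the set of points of $H_{ij}$ to which no $\mu_l$ is strictly nearer than $\mu_i$ and $\mu_j$. Let $\sigma$ denote $(d-1)$-dimensional Lebesgue measure, which is counting measure when $d=1$. Define the symmetric matrix $\Gamma$ by

$$\tfrac12\mathbf h'\Gamma\mathbf h=\sum_i(PM_i)\|h_i\|^2-\sum_{i<j}r_{ij}^{-1}\sigma\big[F_{ij}\,f\,L_{ij}(\cdot,\mathbf h)^2\big],\tag{5}$$

where $f$ is the density in the next lemma. Its $d\times d$ blocks are

$$\Gamma_{ij}=\begin{cases}2(PM_i)I_d-2\sum_{l\ne i}r_{il}^{-1}\sigma[F_{il}f(x)(x-\mu_i)(x-\mu_i)'],&i=j,\\[3pt] 2r_{ij}^{-1}\sigma[F_{ij}f(x)(x-\mu_i)(x-\mu_j)'],&i\ne j.\end{cases}\tag{6}$$

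**LEMMA B.** *Let $P$ have a continuous density $f$ with $f(x)\le g(\|x\|)$, where $\int_0^\infty\rho^dg(\rho)\,d\rho<\infty$. Then the integrals in (6) converge absolutely, $P\boldsymbol\Delta=\mathbf 0$, and*

$$W(\boldsymbol\mu+\mathbf h)=W(\boldsymbol\mu)+\tfrac12\mathbf h'\Gamma\mathbf h+o(\|\mathbf h\|^2).\tag{7}$$

PROOF. Take a sequence of vectors $\mathbf h$ along which $s=\|\mathbf h\|\to0$ and $\mathbf h/s\to\mathbf v$. Fix $i\ne j$ and drop the double subscripts. We claim that

$$s^{-2}P[M_iA_jD]\to r^{-1}\sigma\big[F\,f\,L(\cdot,\mathbf v)_+^2\big]<\infty.\tag{8}$$

Write $H=\{x:e'x=\tau\}$, where the unit normal $e$ points towards $\mu_i$. Split the integral at the ball $B=\{\|x\|\le K\}$, with $K\ge1+4|\tau|$.

Inside $B$, substitute $x=y+ste$ with $y\in H$ and $t>0$:

$$s^{-2}P[BM_iA_jD]=\int_H\int_0^\infty\big(BM_iA_j\,f\,D/s\big)(y+ste)\,dt\,\sigma(dy).$$

By (4), the integrands are uniformly bounded and vanish outside a fixed bounded set of pairs $(y,t)$. Ignore those $y$ that have norm $K$ or lie on some $H_{il}$ with $l\ne i,j$. They form a $\sigma$-null set, because $K>|\tau|$ and because $\mu_l\neq\mu_j$ implies $H_{il}\ne H$. Two cases remain.

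If $y\notin F$, a third centre is strictly nearer to $y$ than $\mu_i$, so eventually $x\notin M_i$. If $y\in F$, all other centres are strictly farther from $y$ than $\mu_i$ and $\mu_j$. Then eventually $x\in M_i$ and $x\in A_i\cup A_j$, so that by (3),

$$(M_iA_jD/s)(x)=D(x)_+/s\to2\big(L(y,\mathbf v)-rt\big)_+.$$

Since $\int_0^\infty2(L-rt)_+\,dt=L_+^2/r$ and $f$ is continuous, bounded convergence gives

$$s^{-2}P[BM_iA_jD]\to r^{-1}\sigma\big[BF\,f\,L(\cdot,\mathbf v)_+^2\big].$$

Outside $B$, write $x=\rho z$ with $\rho>K$ and $\|z\|=1$. On $M_iA_j$, (4) gives $D\le2Cs\rho$ and $|e'z-\tau/\rho|\le2Cs$. Once $2Cs\le\frac14$, the second inequality confines $e'z$ to an interval of length $4Cs$ within $[-\frac12,\frac12]$. Such a band of the unit sphere has surface measure at most $C's$, for a constant $C'$; it is empty if $d=1$. Thus

$$0\le s^{-2}P[B^cM_iA_jD]\le2CC'\int_K^\infty\rho^dg(\rho)\,d\rho.$$

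Taking any one $K$ shows that the left side of (8) has finite upper limit. Letting $K\to\infty$ then proves (8).

Because $L_{ji}=-L_{ij}$, the limits for $(i,j)$ and $(j,i)$ add up to $r_{ij}^{-1}\sigma[F_{ij}fL_{ij}(\cdot,\mathbf v)^2]$. This is finite for every unit vector $\mathbf v$, so the integrals in (6) converge absolutely. Every sequence of nonzero $\mathbf h\to\mathbf 0$ has a subsequence along which $\mathbf h/\|\mathbf h\|$ converges. Integrating (2) therefore gives (7) with the additional term $\mathbf h'P\boldsymbol\Delta$. As $W$ is minimal at $\boldsymbol\mu$, we must have $P\boldsymbol\Delta=\mathbf 0$. □

Now put $\mathbf Z_n=-X_n\boldsymbol\Delta$ and let (1) define $E_n$.

**LEMMA C.** *Assume (7). If the random radii $\lambda_n$ satisfy $\lambda_n\ge n^{-1/2}$ and $\lambda_n=o_p(1)$, then*

$$\int_{\|\mathbf h\|\le\lambda_n}|E_n(\mathbf h)|\,d\mathbf h=o_p(\lambda_n^{m+2}).$$

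PROOF. By (1) and (2),

$$E_n(\mathbf h)=\big[W(\boldsymbol\mu+\mathbf h)-W(\boldsymbol\mu)-\tfrac12\mathbf h'\Gamma\mathbf h\big]+n^{-1/2}\|\mathbf h\|X_nR(\cdot,\mathbf h).$$

The bracket is nonrandom and $o(\|\mathbf h\|^2)$, so it contributes $o_p(\lambda_n^{m+2})$. When $\lambda_n\le1$, the last term contributes at most $(2\lambda_n)^{m+2}J_n$, where

$$J_n=\int_{\|\mathbf h\|\le1}\frac{n^{-1/2}\|\mathbf h\|\,|X_nR(\cdot,\mathbf h)|}{(n^{-1/2}+\|\mathbf h\|)^{m+2}}\,d\mathbf h.$$

For fixed $\mathbf h$, the variable $X_nR(\cdot,\mathbf h)$ has mean zero and variance at most $\omega(\mathbf h)^2$. Fubini's theorem and the substitution $\mathbf h=n^{-1/2}\mathbf t$ give

$$\mathbb EJ_n\le\int_{\|\mathbf t\|\le n^{1/2}}\frac{\|\mathbf t\|}{(1+\|\mathbf t\|)^{m+2}}\;\omega(n^{-1/2}\mathbf t)\,d\mathbf t.$$

The fraction is integrable over $\mathbb R^m$. By Lemma A and dominated convergence, $\mathbb EJ_n\to0$, so $J_n=o_p(1)$. □

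## 3. The main theorem.

From now on $\mathbf b_n$ is any measurable minimizer of $W_n$, with its components labelled so as to make $\|\mathbf b_n-\boldsymbol\mu\|$ smallest. Lemma C is local, so we first need consistency.

**LEMMA D.** *Let $P\|x\|^2<\infty$, and let the relabellings of $\boldsymbol\mu$ be the only minimizers of $W$. Then the $\mu_i$ are distinct, and $\mathbf b_n\to\boldsymbol\mu$ almost surely.*

PROOF. Allow centres at infinity, with $\|x-\infty\|=\infty$. Then $\phi(x,\cdot)$ is a continuous map from the compact metrizable space $S=(\mathbb R^d\cup\{\infty\})^k$ to $[0,\infty]$. An infinite or repeated centre can be moved to any point of $\mathbb R^d$ without increasing $W$. Since there are only finitely many minimizers in $\mathbb R^m$, every $\mathbf a$ with such a centre has $W(\mathbf a)>W(\boldsymbol\mu)$. In particular the $\mu_i$ are distinct.

Remove from $S$ the open $\varepsilon$-balls about the relabellings of $\boldsymbol\mu$. This leaves a compact set $T$ on which $W>W(\boldsymbol\mu)$. As a neighbourhood $U$ shrinks to $\mathbf a\in T$, the upper semicontinuous function $\phi_U=\inf_{\mathbf c\in U}\phi(\cdot,\mathbf c)$ increases to $\phi(\cdot,\mathbf a)$. By monotone convergence, $P\phi_U>W(\boldsymbol\mu)$ for some such $U$. Cover $T$ by finitely many of these neighbourhoods. By the strong law, almost surely for all large $n$,

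$$\inf_TW_n\ge\min_UP_n\phi_U>W_n(\boldsymbol\mu).$$

Then $\mathbf b_n\notin T$, and so $\|\mathbf b_n-\boldsymbol\mu\|<\varepsilon$. □

**THEOREM** (Pollard, 1982). *Assume that*

(i) *$W$ has exactly one minimizer $\boldsymbol\mu$, apart from relabellings;*

(ii) *$P\|x\|^2<\infty$;*

(iii) *$P$ has a continuous Lebesgue density $f$;*

(iv) *$f(x)\le g(\|x\|)$ for all $x$, for some $g$ with $\int_0^\infty\rho^dg(\rho)\,d\rho<\infty$;*

(v) *the Hessian $\Gamma$, given by (6), is positive definite.*

*Then*

$$n^{1/2}(\mathbf b_n-\boldsymbol\mu)=\Gamma^{-1}\mathbf Z_n+o_p(1)\rightsquigarrow N(\mathbf 0,\Gamma^{-1}V\Gamma^{-1}),$$

*where $V$ is block diagonal with blocks $V_i=4P[M_i(x-\mu_i)(x-\mu_i)']$.*

PROOF. By Lemma D the centres $\mu_i$ are distinct, so Section 2 applies. We have $P\boldsymbol\Delta=\mathbf 0$, and $P\boldsymbol\Delta\boldsymbol\Delta'=V$ because the $M_i$ are disjoint. Hence $\mathbf Z_n\rightsquigarrow N(\mathbf 0,V)$. Put $\mathbf c_n=\boldsymbol\mu+n^{-1/2}\Gamma^{-1}\mathbf Z_n$. We must show that $\|\mathbf b_n-\mathbf c_n\|=o_p(n^{-1/2})$.

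Write $\operatorname{Av}$ for the average over $\mathbf u$ in the ball $\|\mathbf u\|\le\delta$ of $\mathbb R^m$. If $a_j$ is a centre nearest to $x$, then

$$\phi(x,\mathbf a+\mathbf u)\le\|x-a_j-u_j\|^2=\phi(x,\mathbf a)-2u_j'(x-a_j)+\|u_j\|^2.$$

The linear term averages to zero, so $\operatorname{Av}W_n(\mathbf a+\mathbf u)\le W_n(\mathbf a)+\delta^2$. Since $\mathbf b_n$ minimizes $W_n$, it follows that for every sample and every $\delta>0$,

$$\operatorname{Av}\big[W_n(\mathbf b_n+\mathbf u)-W_n(\mathbf c_n+\mathbf u)\big]\le\delta^2.\tag{9}$$

Completing the square in (1) shows that $W_n(\mathbf a)$ equals $\frac12(\mathbf a-\mathbf c_n)'\Gamma(\mathbf a-\mathbf c_n)+E_n(\mathbf a-\boldsymbol\mu)$ plus a term free of $\mathbf a$. Insert this in (9). The terms quadratic in $\mathbf u$ cancel and the term linear in $\mathbf u$ averages to zero, leaving

$$\tfrac12(\mathbf b_n-\mathbf c_n)'\Gamma(\mathbf b_n-\mathbf c_n)\le\delta^2+\operatorname{Av}|E_n(\mathbf b_n-\boldsymbol\mu+\mathbf u)|+\operatorname{Av}|E_n(\mathbf c_n-\boldsymbol\mu+\mathbf u)|.\tag{10}$$

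Fix $0<\varepsilon<1$ and take $\delta=\varepsilon\lambda_n$, where

$$\lambda_n=n^{-1/2}+\|\mathbf b_n-\boldsymbol\mu\|+\|\mathbf c_n-\boldsymbol\mu\|.$$

By Lemma D, $\lambda_n=o_p(1)$. In (10), $|E_n|$ is averaged over two balls that lie inside $\{\|\mathbf h\|\le2\lambda_n\}$ and have volume a fixed multiple of $\lambda_n^m$. By Lemma C with radius $2\lambda_n$, both averages are $o_p(\lambda_n^2)$. If $\kappa>0$ is the least eigenvalue of $\Gamma$, then

$$\tfrac12\kappa\|\mathbf b_n-\mathbf c_n\|^2\le(\varepsilon^2+o_p(1))\lambda_n^2.$$

As $\varepsilon$ is arbitrary, $\|\mathbf b_n-\mathbf c_n\|=o_p(\lambda_n)$. Finally,

$$\lambda_n\le n^{-1/2}+2\|\mathbf c_n-\boldsymbol\mu\|+\|\mathbf b_n-\mathbf c_n\|=O_p(n^{-1/2})+o_p(\lambda_n).$$

Thus $\lambda_n=O_p(n^{-1/2})$, and $\|\mathbf b_n-\mathbf c_n\|=o_p(n^{-1/2})$. □

We close with a case in which the sign in (6) can be checked without Lemma B.

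**EXAMPLE.** Let $P$ be standard normal on the line and let $k=2$. The density is log-concave, so the optimal pair of centres is unique up to order (see Liu and Pagès, 2020, Lemma 3.2 of the arXiv version). By symmetry it is $(-\alpha,\alpha)$ with $\alpha=P|x|=(2/\pi)^{1/2}$. Since $\alpha f(0)=1/\pi$,

$$\Gamma=\begin{pmatrix}1-1/\pi&-1/\pi\\-1/\pi&1-1/\pi\end{pmatrix},\qquad V=2(1-2/\pi)I_2,$$

and (i)–(v) hold. Shifting both centres by $t$ gives

$$W(-\alpha+t,\alpha+t)=1+t^2+\alpha^2-2\alpha P|x-t|.$$

The second derivative at $t=0$ is $2-4\alpha f(0)=2-4/\pi$. This is the sum of the entries of $\Gamma$, as it must be. With the off-diagonal sign reversed, the matrix would still be positive definite, but its entries would sum to $2$. The limiting variance of $n^{1/2}(b_{n1}+b_{n2})$ is $4/(1-2/\pi)$, whereas the reversed sign would give $4(1-2/\pi)$.
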